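# Exact Learning of $\mathcal{EL}$ Ontologies from Distorted Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The teacher of the ExactLearner system builds its counterexamples by distorting an inclusion of the target ontology with six operations. We determine which sets of these operations permit learning in polynomial time. For $\mathcal{EL}$ terminologies, the three operations on right-hand sides are harmless even together, whereas each of the three operations on left-hand sides forces every learner to ask queries of exponential total size. For general $\mathcal{EL}$ ontologies, each of the six does. Unless P = NP, concept saturation and sibling merging each rule out polynomial time even for acyclic classical terminologies.

## 1 Introduction

A domain expert who is asked what an ontology still lacks will hardly reply with an arbitrary logical consequence of her knowledge. More plausibly she recalls a missing statement imperfectly, with a superfluous premise or a conclusion that is too weak. The adversarial teacher of ExactLearner, described by Duarte, Konev and Ozaki [7], behaves in this way. It picks a missing inclusion of the target and distorts it, using three operations on the left-hand side and three on the right.

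Konev, Lutz, Ozaki and Wolter [11] proved that $\mathcal{EL}$ terminologies cannot be learned with polynomially many queries of polynomial size. Their teacher conceals the existential restrictions of a left-hand side by replacing them with concept names that imply them. None of the six operations can do this, since all of them preserve the role paths of the left-hand side. The known lower bound therefore does not apply to the teacher of [7]. Yet the choice of operations matters in practice: in one experiment in [7], switching off three of them reduced the number of time-outs from 26 to 3.

We ask which of the operations make learning hard for *every* learner. For a set $S$ of operations, Theorems 1–4 give the following answer, where $N$ is the size of the target.

| Targets | Polynomial time if $S$ contains | For every other $S$ |
|---|---|---|
| general $\mathcal{EL}$ ontologies | no operation | total query size $2^{N^{\Omega(1)}}$ |
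| $\mathcal{EL}$ terminologies | no operation on the left | total query size $2^{N^{\Omega(1)}}$ |
| classical terminologies with no inclusion between two names | neither saturation nor merging | not polynomial time unless P = NP |

In each lower bound, the teacher distorts one and the same inclusion throughout. The rest of the target, which it never mentions, makes membership queries useless for undoing the distortion. Our teachers choose their operations adversarially, while the implemented one chooses at random, so these worst-case results do not predict the measurements in [7].

**Related work.** The closest works are [7] and [11]. Lemmas 1–3 adapt their treatment of right-hand sides, and Lemma 6 abstracts the hidden role path of [11]. Other work changes the examples or the goal [12, 13], learns concepts under a known ontology [9], or characterises ontologies by finitely many examples [8]. Random counterexamples are studied for abstract classes in [5]. We know of no earlier bounds for teachers that distort axioms. Our lower bounds also borrow Angluin's adversary arguments for DNF [3, 4], the idea of computing approximate majority in depth three [1], and the use of products of gap instances against polynomial-size hypotheses [2].

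## 2 Preliminaries

**Description logic.** $\mathcal{EL}$ concepts are built from $\top$ and concept names using $\sqcap$ and $\exists r$. We treat a concept $C$ as an unordered tree with sets of names on its nodes and roles on its edges, and write $C_d$ for the subtree at node $d$. The *conjuncts* of $C$ are the names at its root and the concepts $\exists r.C_d$ for the $r$-successors $d$ of its root. An *ontology* is a finite set of inclusions $C\sqsubseteq D$. The size $|\cdot|$ of any of these objects is its length as a string.

Following [7], an ontology is a *terminology* if each inclusion has a concept name on at least one side and no name is the left-hand side of two inclusions. If it contains both $B\sqsubseteq R$ and $R\sqsubseteq B$, we call $B\equiv R$ the *definition* of the name $B$ and write $R_B$ for $R$. A terminology is *classical* if it consists of definitions and of inclusions with a name on the left. It is then *acyclic* if no name depends on itself.

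The *canonical model* of $C$ and $\mathcal O$ is the tree obtained from $C$ by repeatedly and fairly attaching $D'$ to an element that satisfies $C'$ but not $D'$, for $C'\sqsubseteq D'\in\mathcal O$. It is a model of $\mathcal O$, and it maps homomorphically into every model of $\mathcal O$, with its root sent to any chosen instance of $C$. Thus $\mathcal O\models C\sqsubseteq D$ iff $D$ maps homomorphically into it, root to root. Entailment is decidable in polynomial time [6].

**Teachers.** The operations (7)–(12) of [7] act on an inclusion $C\sqsubseteq D$ entailed by the target $\mathcal O$. We allow each of them at any node. Those *on the right* are:

- $\mathsf{desat}$ (desaturation): delete a name from a node of $D$;
- $\mathsf{branch}$ (sibling branching): replace $\exists r.(E\sqcap F)$ in $D$ by $\exists r.E\sqcap\exists r.F$;
- $\mathsf{rcomp}$ (composition): replace a name $B$ at a node of $D$ by $R$, where $B\sqsubseteq R\in\mathcal O$.

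Those *on the left* are:

- $\mathsf{sat}$ (saturation): add a name to a node of $C$;
- $\mathsf{merge}$ (sibling merging): identify two $r$-successors of a node of $C$;
- $\mathsf{lcomp}$ (composition): replace a name $B$ at a node of $C$ by $R$, where $R\sqsubseteq B\in\mathcal O$.

We write $\mathsf{unfold}$ for the special case of $\mathsf{lcomp}$ in which $B\equiv R$ is a definition.

A *learner* is a deterministic algorithm that is given the vocabulary $\Sigma$ of $\mathcal O$. A membership query asks whether $\mathcal O$ entails an inclusion over $\Sigma$. An equivalence query submits an arbitrary $\mathcal{EL}$ ontology $\mathcal H$ over $\Sigma$. A *counterexample* is an inclusion entailed by $\mathcal O$ but not by $\mathcal H$.

An *$S$-teacher* answers membership queries truthfully and answers an equivalence query as follows.

- If $\mathcal H\equiv\mathcal O$, it says so, and the run ends.
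- If some inclusion of $\mathcal H$ is not entailed by $\mathcal O$, it points to one.
- Otherwise it picks a counterexample that belongs to $\mathcal O$, applies any sequence of operations from $S$ that keeps it a counterexample, and returns the result.

A class is *learnable in polynomial time against $S$* if some learner ends every run with every $S$-teacher, and its running time is at all times polynomial in $|\mathcal O|$ and the size of the largest counterexample received. Against $S=\emptyset$ every ontology is learnable in polynomial time, by collecting the counterexamples.

## 3 Learning $\mathcal{EL}$ terminologies

In this section $\mathcal O$ is a terminology and $S=\{\mathsf{desat},\mathsf{branch},\mathsf{rcomp},\mathsf{unfold}\}$. For a concept $C$ and a name $B$, let $C[B]$ be the conjunction of those conjuncts $E$ of $C$ with $\mathcal O\models B\sqsubseteq E$, omitting names equivalent to $B$ under $\mathcal O$. Membership queries determine $C[B]$. To *absorb* an inclusion is to strengthen $\mathcal H$ until it entails that inclusion, by the procedure given after Lemma 3.

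**Algorithm 1** Learning against operations on the right and unfolding

1. For each name $B$, let $F^B$ be the conjunction of all names $B'$ with $\mathcal O\models B\sqsubseteq B'$. Let $\mathcal H$ consist of the inclusions $B\sqsubseteq F^B$.
2. While the teacher returns a counterexample $C\sqsubseteq D$, do the following *round*:
   - (a) absorb $B\sqsubseteq D$ for every name $B$ with $\mathcal O\models B\sqsubseteq D$;
   - (b) absorb $B\sqsubseteq C_c[B]$ for every node $c$ of $C$ and every name $B$;
   - (c) add to $\mathcal H$ all counterexamples of the form $C_c\sqsubseteq B$ or $C_c[B]\sqsubseteq B$.

Throughout, $\mathcal H$ is a terminology entailed by $\mathcal O$, and it only becomes logically stronger.

**Lemma 1.** *Let $\mathcal O\models C\sqsubseteq\exists r.F$. Then there is a concept $E$ with $\mathcal O\models E\sqsubseteq F$ such that $\exists r.E$ is a conjunct either of $C$, or of some $R$ with $B\sqsubseteq R\in\mathcal O$ for a name $B$ with $\mathcal O\models C\sqsubseteq B$.*

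*Proof.* Every $r$-successor of the root of the canonical model stems from such a conjunct $\exists r.E$, and the subtree at that successor is a canonical model of $E$ and $\mathcal O$. □

**Tight inclusions.** The following variant of right $\mathcal O$-essential inclusions [7] does without decomposition at the root. An inclusion $B\sqsubseteq F$ entailed by $\mathcal O$, with $B$ a name, is *tight* if:

- (T1) adding a new name to any node of $F$ destroys the entailment;
- (T2) so does identifying any two $r$-successors of a node;
- (T3) no non-root node has both a name $B'$ and an $r$-successor $d$ with $\mathcal O\models B'\sqsubseteq\exists r.F_d$.

The inclusions $B\sqsubseteq F^B$ are tight initially and will remain so.

**Lemma 2.** *If $B\sqsubseteq F$ is tight, then $F$ has at most $|\mathcal O|$ nodes.*

*Proof.* Let $U$ be the conjunction of $B$ and all $R$ such that $B'\sqsubseteq R\in\mathcal O$ for a name $B'$ with $\mathcal O\models B\sqsubseteq B'$. It has at most $|\mathcal O|$ nodes. We construct, from the root down, a map $h$ from $F$ to $U$ that preserves the root and the labelled edges and satisfies $\mathcal O\models U_{h(d)}\sqsubseteq F_d$. Once $h$ is defined on the path to $d$, induction up this path gives:

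$(*)$ if $\mathcal O\models U_{h(d)}\sqsubseteq E$, then $B\sqsubseteq F$ stays entailed when $E$ is conjoined at $d$.

Lemma 1 with $C=B$ defines $h$ on the successors of the root. For an $r$-successor $d'$ of a non-root node $d$, apply Lemma 1 to $U_{h(d)}\sqsubseteq\exists r.F_{d'}$. Its second alternative would give a name $B'$ with $\mathcal O\models U_{h(d)}\sqsubseteq B'$ and $\mathcal O\models B'\sqsubseteq\exists r.F_{d'}$. By $(*)$ and (T1), $B'$ would label $d$, contradicting (T3). So the first alternative holds and supplies $h(d')$.

By $(*)$ and (T2), siblings have distinct images. Hence $h$ is injective. □

**Lemma 3.** *Given a counterexample with a name on the left, one can find in polynomial time a tight inclusion $B\sqsubseteq G$ such that $F^B$ maps homomorphically into $G$ and has fewer nodes than $G$.*

*Proof.* Add names and identify siblings on the right until (T1) and (T2) hold. Suppose (T3) fails for $B'$ and $d$. If $B'\sqsubseteq\exists r.F_d$ is a counterexample, continue with it. Otherwise delete the subtree at $d$. Either way we have a counterexample with fewer nodes. Repeating this yields a tight counterexample $B\sqsubseteq F$.

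Obtain $G$ from $F\sqcap F^B$ by identifying siblings for as long as $B\sqsubseteq G$ stays entailed. Then (T2) holds. Both $F$ and $F^B$ map homomorphically into $G$, and the two maps together cover all nodes and edges. A name that is present at the image of a node, or can be added there, can be added at the node itself. So (T1) for $F$ and $F^B$ implies that the maps preserve labels exactly and that $G$ satisfies (T1). A violation of (T3) at an edge of $G$ would then be a violation at any preimage of that edge. Thus $B\sqsubseteq G$ is tight.

The map from $F^B$ is injective by (T2). If it were onto, $F$ would map into $F^B$, and $B\sqsubseteq F$ would not be a counterexample. □

To absorb an inclusion, we apply Lemma 3 to it and replace $F^B$ by $G$, repeating for as long as it is a counterexample. By Lemma 2, an entire run has at most $|\Sigma|\cdot|\mathcal O|$ such *replacements*.

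**Unfolded left-hand sides.** Let the teacher derive $C\sqsubseteq D$ from $C_0\sqsubseteq D_0\in\mathcal O$. Each node $c$ of $C$ was created as a copy of a node of $C_0$ or of some $R_B$. We call the subconcept at that node the *origin* $o(c)$. There are at most $|\mathcal O|$ origins. Since $C_c$ results from $o(c)$ by unfolding, the two are equivalent under $\mathcal O$. The pair $(o(c),B)$ *occurs* in the round if $B$ was unfolded at $c$.

**Lemma 4.** *After the round, $\mathcal H\models B\sqsubseteq R_B$ for every name $B$ unfolded in it, and $\mathcal H\models o(c)\sqsubseteq C_c$ for every node $c$.*

*Proof.* By step (c), $\mathcal H\models C_c\sqsubseteq B'$ for every name $B'$ at the root of $o(c)$. Induction from the leaves gives $\mathcal H\models C_c\sqsubseteq o(c)$.

Let $B$ be unfolded at $c$, and let $\exists r.E$ be a conjunct of $R_B$. Then $c$ has an $r$-successor $e$ with origin $E$, and $\exists r.C_e$ is a conjunct of $C_c[B]$. By step (b), $\mathcal H\models B\sqsubseteq\exists r.E$. Step 1 covers the names at the root of $R_B$. This proves the first claim, which implies the second. □

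**Lemma 5.** *If every pair that occurs in a round has occurred in an earlier round, then $\mathcal H\models C\sqsubseteq C_0$ at the start of the round.*

*Proof.* We show $\mathcal H\models C_c\sqsubseteq o(c)$ by induction from the leaves. Call $E$ *derived* if $\mathcal H\models C_c\sqsubseteq E$. The conjuncts *placed* at a node are those of its origin and those of $R_B$ for each $B$ unfolded there. By induction, all existential conjuncts placed at $c$ are derived. Let $\Gamma$ be the set of names placed at $c$ that are not derived. Each of them is absent from the final label of $c$, so it was unfolded at $c$ after it was last placed there. We must show $\Gamma=\emptyset$.

Suppose not. Among the most general names in $\Gamma$ under $\mathcal O$, take one equivalence class, and let $B$ be the member of this class that was unfolded last at $c$. No conjunct of $R_B$ is a name equivalent to $B$, since by step 1 such a name would lie in $\Gamma$ and would have been unfolded later still.

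By assumption, $B$ was unfolded at a node $c'$ of an earlier left-hand side $C'$ with $o(c')=o(c)$. Just after that unfolding, all conjuncts of $R_B$ belonged to $C'_{c'}[B]$. Later unfoldings replace a conjunct of $C'_{c'}[B]$ by an equivalent set of conjuncts that again belong to it. So $\mathcal O$ entails $C'_{c'}[B]\sqsubseteq B$, and by step (c) so does $\mathcal H$.

Next, every conjunct placed at $c'$ is derived or lies in $\Gamma$. This holds for the conjuncts of $o(c')$, which were also placed at $c$. Suppose it holds for a name $B'$ that is then unfolded at $c'$. If $B'$ is derived, so is $R_{B'}$ by Lemma 4. If $B'\in\Gamma$, the conjuncts of $R_{B'}$ were also placed at $c$.

By Lemma 4 again, all existential conjuncts of $C'_{c'}$ are therefore derived. The names among the conjuncts of $C'_{c'}[B]$ are strictly more general than $B$, hence outside $\Gamma$, hence derived. So $B$ is derived, a contradiction. □

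**Theorem 1.** *Algorithm 1 learns $\mathcal{EL}$ terminologies in polynomial time against $\{\mathsf{desat},\mathsf{branch},\mathsf{rcomp},\mathsf{unfold}\}$, with $O(|\Sigma|\cdot|\mathcal O|)$ equivalence queries.*

*Proof.* In all but $|\mathcal O|+|\Sigma|\cdot|\mathcal O|$ rounds, the teacher starts from an inclusion $C_0\sqsubseteq D_0$ that it has used before and no new pair occurs. Consider such a round, and let $A$ be a side of $C_0\sqsubseteq D_0$ that is a name. Then $\mathcal O$ entails $C_0\sqsubseteq A$ and $A\sqsubseteq D$.

Lemma 4 and step (c), applied to the earlier use, give $\mathcal H\models C_0\sqsubseteq A$. Lemma 5 gives $\mathcal H\models C\sqsubseteq C_0$. So $\mathcal H\not\models A\sqsubseteq D$, and step (a) makes a replacement. This bounds the number of rounds, and each round takes polynomial time. □

## 4 Lower bounds

A learner tries to undo a distortion with membership queries, but these are answered with respect to the whole target.

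*Example 1.* Let $\mathcal O$ consist of $X_1\sqsubseteq\exists r.M_1$, $X_2\sqsubseteq\exists r.M_2$, $\exists r.M_1\sqcap\exists r.M_2\sqsubseteq A$ and $X_3\sqcap X_4\sqsubseteq A$. The teacher may saturate the last inclusion to $X_1\sqcap X_2\sqcap X_3\sqcap X_4\sqsubseteq A$. A learner that removes superfluous names, starting with $X_3$, arrives at $X_1\sqcap X_2\sqsubseteq A$. This is true, but unrelated to the inclusion that was distorted.

We shall surround one inclusion with exponentially many such decoys. Call $S$ *exponentially hard* for a class if the following holds for some polynomial $p$, every learner and all large $k$. There are a target of size at most $p(k)$ in the class and an $S$-teacher such that the learner's queries reach total size $2^{k-1}$ before any counterexample exceeds size $p(k)$.

**Hidden concept names.** Let $\mathcal K$ be an ontology in which no left-hand side is $\top$ and some concept names are declared *hidden*. Take fresh roles $r,s$, fresh names $T_0,\dots,T_k$, and a fresh name $M_Z$ for each hidden $Z$. Put
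$$\mathcal T=\{T_i\sqsubseteq\exists r.T_{i+1}\sqcap\exists s.T_{i+1}\mid 0\le i<k\},\qquad \mathcal K^*=\mathcal K\cup\mathcal T\cup\{Z\sqsubseteq T_0\mid Z\text{ hidden}\}.$$
For $\sigma\in\{r,s\}^k$, write $\exists\sigma$ for the corresponding chain of restrictions. Obtain $\mathcal K^\sigma$ from $\mathcal K\cup\mathcal T$ by replacing each hidden $Z$ with $T_0\sqcap\exists\sigma.M_Z$. Its vocabulary does not depend on $\sigma$, and we call inclusions over it *visible*. We say that $\sigma$ *occurs* in an inclusion $\alpha$ if it labels a downward path on either side. At most $|\alpha|$ words occur in $\alpha$.

**Lemma 6.** *If $\alpha$ is visible and $\sigma$ does not occur in it, then $\mathcal K^\sigma\models\alpha$ iff $\mathcal K^*\models\alpha$.*

*Proof.* Interpreting each $Z$ as $T_0\sqcap\exists\sigma.M_Z$ turns a model of $\mathcal K^\sigma$ into a model of $\mathcal K^*$. This gives the direction from right to left.

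Conversely, let $\mathcal K^\sigma$ entail $\alpha=C\sqsubseteq D$, and let $\mathcal I$ be the canonical model of $C$ and $\mathcal K^*$. Form $\mathcal J$ by attaching to each element of each $Z^{\mathcal I}$ a fresh $\sigma$-path, unlabelled except for $M_Z$ at its end. In $\mathcal I$, the name $M_Z$ holds only at nodes of $C$, and none of these ends a $\sigma$-path. Hence $T_0\sqcap\exists\sigma.M_Z$ defines exactly $Z^{\mathcal I}$ in $\mathcal J$. Since $\mathcal K$ uses neither $r$ nor $s$, and the fresh elements satisfy no left-hand side, $\mathcal J\models\mathcal K^\sigma$.

So $D$ maps into $\mathcal J$. It avoids the ends of the fresh paths, because $\sigma$ does not occur in it. The rest of each fresh path is unlabelled and starts at an instance of $T_0$, so it maps into $\mathcal I$. Thus $D$ maps into $\mathcal I$. □

Now let $\mathcal K_t=\mathcal B\cup\{\gamma_t\}$. Here $\mathcal B$ is fixed, $\gamma_t$ is an inclusion without hidden names that depends on a random secret $t$, and the vocabulary of $\mathcal K_t$ does not depend on $t$.

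**Lemma 7.** *Suppose that:*

- *(A) for each visible $\alpha$ with $\mathcal B^*\not\models\alpha$, we have $\Pr_t[\mathcal K_t^*\models\alpha]\le|\alpha|2^{-k}$;*
- *(B) for each visible $\mathcal H$ with $\mathcal B^*\models\mathcal H$ and $|\mathcal H|<2^k$ there is an inclusion $\beta$ such that, for every $t$, operations from $S$ lead from $\gamma_t$ to $\beta$. No inclusion along the way, including both ends, is entailed by $\mathcal H$, and compositions use only visible inclusions of $\mathcal B$.*

*Then for every learner there are a target $\mathcal K_t^\sigma$ and an $S$-teacher such that the queries reach total size $2^{k-1}$ while only counterexamples $\beta$ have been returned.*

*Proof.* Answer membership queries according to $\mathcal B^*$. Given a hypothesis, point to an inclusion that $\mathcal B^*$ does not entail, or return $\beta$ if there is none. Continue while the total query size stays below $2^{k-1}$. This dialogue depends on neither $t$ nor $\sigma$.

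Choose $\sigma$ uniformly. By (A) and a union bound, with positive probability $\sigma$ occurs in no queried inclusion and $\mathcal K_t^*$ agrees with $\mathcal B^*$ on all of them. By Lemma 6 and (B), the dialogue is then an unfinished run with an $S$-teacher for $\mathcal K_t^\sigma$. □

**Operations on the left.** The next construction uses hidden names to recognise all sets that miss few elements, while rejecting all small sets.

**Theorem 2.** *Each of $\{\mathsf{sat}\}$, $\{\mathsf{merge}\}$ and $\{\mathsf{lcomp}\}$ is exponentially hard for $\mathcal{EL}$ terminologies.*

*Proof.* Let $n=256k^4$ and $m=k\sqrt n=16k^3$. For $i,j\in\mathbb Z_n$, take names $X_i$ and hidden names $Z_{i,j}$. Let $\mathcal B$ contain
$$X_i\sqsubseteq\bigsqcap_{j}(Z_{i,j}\sqcap Z_{i-j,j})\quad(i\in\mathbb Z_n),\qquad \exists q.\bigsqcap_i Z_{i,j}\sqsubseteq A\quad(j\in\mathbb Z_n).$$
Write $X_x=\bigsqcap_{i\in x}X_i$. The *$X$-set* of a node is the set of those $i$ for which $X_i$ labels it. Call $x\subseteq\mathbb Z_n$ *dense* if, for some $j$, it meets $\{i,i+j\}$ for every $i$. These are exactly the $X$-sets that make $\mathcal B$ derive $A$ at a $q$-predecessor.

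A dense set has at least $n/2$ elements. If $x$ is not dense, every $j$ is a difference of two elements outside $x$, so at least $\sqrt n$ elements lie outside $x$.

The secret $t$ is the set of outcomes of $m$ independent uniform draws from $\mathbb Z_n$. The inclusion $\gamma_t$ is $F(t)\sqsubseteq A$, where $F(t)$ depends on the operation:
$$\begin{aligned}
\mathsf{sat}:\quad&\exists q.X_t\sqcap\textstyle\bigsqcap_{u=1}^m\exists q.W_u,\\
\mathsf{merge}:\quad&\exists q.X_t\sqcap\textstyle\bigsqcap_{u=0}^m\bigsqcap_i\exists q.(X_i\sqcap W_u),\\
\mathsf{lcomp}:\quad&\exists q.\big(X_t\sqcap\textstyle\bigsqcap_{i\notin t}Y_i\big)\sqcap\bigsqcap_{u=1}^m\exists q.\big(W_u\sqcap\bigsqcap_iY_i\big).
\end{aligned}$$
Here the $W_u$ and $Y_i$ are new names. Let $W=W_1\sqcap\dots\sqcap W_m$. For $\mathsf{lcomp}$ we also put the inclusions $X_i\sqcap W\sqsubseteq Y_i$ into $\mathcal B$. In each case $\mathcal K_t^\sigma$ is a terminology of size $O(k^9)$.

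*Condition (A).* If $\mathcal K_t^*$ entails $C\sqsubseteq D$ and $\mathcal B^*$ does not, then the canonical model of $C$ and $\mathcal B^*$ violates $\gamma_t$. As $\mathcal B^*$ never derives any $X_i$, some node of $C$ has an $X$-set that contains $t$ and is not dense. For each node this has probability at most $(1-1/\sqrt n)^m\le 2^{-k}$.

*Condition (B).* Let $\mathcal Y$ be the family of dense $X$-sets of nodes in $\mathcal H$, so $|\mathcal Y|<2^k$. We greedily build disjoint sets $z_0,\dots,z_m$, each meeting all members of $\mathcal Y$. While at most $n/4$ elements are in use, every member of $\mathcal Y$ has at least $n/4$ unused elements. So some unused element lies in at least a quarter of the members that the current set does not yet meet. As $(3/4)^{3k}<2^{-k}$, each $z_u$ needs at most $3k$ elements, and indeed $3k(m+1)\le n/4$.

Let $x_u=\mathbb Z_n\setminus z_u$. No $x_u$ contains a member of $\mathcal Y$. Since $|t|\le m$, every possible $t$ is contained in some $x_v$. The teacher proceeds as follows.

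- For $\mathsf{sat}$, assign $x_v$ to the successor carrying $X_t$ and the other $m$ sets to the other successors. Saturate the successor assigned $x_u$ to $X_{x_u}\sqcap W$.
- For $\mathsf{lcomp}$, make the same assignment. At the successor assigned $x_u$, replace every $Y_i$ with $i\in x_u$ by $X_i\sqcap W$. As $|x_u|>m$, there is at least one such step, so the label becomes $X_{x_u}\sqcap W\sqcap\bigsqcap_{i\notin x_u}Y_i$.
- For $\mathsf{merge}$, identify for each $u$ all successors $X_i\sqcap W_u$ with $i\in x_u$. Then identify the successor $X_t$ with the node obtained for $v$, whose label does not change.

As an unordered tree, the result does not depend on $t$. It has size $O(k^7)$.

Let $G$ be any left-hand side on the way. Its $X$-sets are singletons or subsets of some $x_u$, so none contains a member of $\mathcal Y$. Let $\mathcal B_0$ consist of $\mathcal T$, all $X_i\sqsubseteq T_0$, and the visible inclusions of $\mathcal B$. Let $\mathcal J$ be the canonical model of $G$ and $\mathcal B_0$, and consider $C\sqsubseteq D\in\mathcal H$.

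If $C$ has a dense $X$-set, then $C^{\mathcal J}=\emptyset$. Otherwise the canonical model of $C$ and $\mathcal B_0$ becomes a model of $\mathcal B^*$ when $Z_{i,j}$ is interpreted as the union of $X_i$ and $X_{i+j}$. In that case $\mathcal B_0\models C\sqsubseteq D$. Thus $\mathcal J\models\mathcal H$. As $A^{\mathcal J}=\emptyset$, we have $\mathcal H\not\models G\sqsubseteq A$, and Lemma 7 applies. □

All counterexamples in this proof follow from a part of the target that has only names on its right-hand sides. On its own, that part could be learned in polynomial time from any teacher [11].

**Operations on the right.** When both sides of an inclusion may be complex, hidden names can generate successors. This yields a dual construction.

**Theorem 3.** *Each of $\{\mathsf{desat}\}$, $\{\mathsf{branch}\}$ and $\{\mathsf{rcomp}\}$ is exponentially hard for general $\mathcal{EL}$ ontologies.*

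*Proof.* Let $n=2k(k+1)$. With hidden names $Z_0,\dots,Z_{n/2}$, let $\mathcal B$ contain
$$X\sqsubseteq Y,\qquad A\sqsubseteq Z_{n/2},\qquad Z_j\sqsubseteq\exists q.(Y\sqcap Z_j)\ \ (j\ge0),\qquad Z_j\sqsubseteq\exists q.(X\sqcap Z_{j-1})\ \ (j\ge1).$$
Thus $A$ generates exactly those $q$-paths of $Y$-elements that have at most $n/2$ elements in $X$. For $x\subseteq\{1,\dots,n\}$, let $P(x)$ be the $q$-path with $n$ edges whose root is unlabelled and whose $i$-th further node carries $Y$, and also $X$ if $i\in x$.

The secret is a uniformly random map $t:\{1,\dots,n\}\to\{0,\dots,k\}$. Put $t_u=\{i\mid t(i)\ne u\}$, and let $\gamma_t$ be $A\sqsubseteq\bigsqcap_{u=0}^kP(t_u)$. The target has size $O(k^3)$.

*Condition (A).* Let $\mathcal K_t^*\models C\sqsubseteq D$, and let $\mathcal I$ be the canonical model of $C$ and $\mathcal B^*$. Attaching the paths $P(t_u)$ to every instance of $A$ gives a model of $\mathcal K_t^*$, so $D$ maps into it. The nodes sent to new elements form subtrees that hang below nodes sent to instances of $A$. If each branch of these subtrees has at most $n/2$ nodes labelled $X$, they can be mapped into $\mathcal I$ instead, and $\mathcal B^*\models C\sqsubseteq D$.

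Otherwise $D$ has a downward path with at most $n$ edges on which more than $n/2$ positions carry $X$, all of them in one $t_u$. There are at most $n|D|$ candidate paths. So this has probability at most
$$n|D|(k+1)\big(1-\tfrac1{k+1}\big)^{n/2}\le n|D|(k+1)e^{-k},$$
which is at most $|D|2^{-k}$ for large $k$.

*Condition (B).* Let $G$ be the conjunction of all right-hand sides $D$ in $\mathcal H$ with $\mathcal B^*\models A\sqsubseteq D$. It has fewer than $2^k$ $q$-paths of length $n$ from its root, and each carries $X$ in at most half of its positions. Repeatedly choose a position that lacks $X$ on at least half of the remaining paths, and discard those paths. This gives a set $z$ of at most $k$ positions such that $P(z)$ does not map into $G$.

Let $\mathcal J$ be the canonical model of $A\sqcap G$ and $\mathcal T\cup\{X\sqsubseteq Y\}$. It maps into the canonical model of $A$ and $\mathcal B^*$, so $A$ holds only at its root. Every proper subtree, with hidden names empty, is therefore a model of $\mathcal B^*$ and hence of $\mathcal H$. If the root satisfies $C$ for some $C\sqsubseteq D\in\mathcal H$, then $\mathcal B^*\models A\sqsubseteq D$, so $D$ is part of $G$. Thus $\mathcal J\models\mathcal H$. All $q$-edges of $\mathcal J$ come from $G$, so $\mathcal H\not\models A\sqsubseteq P(z)$.

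For every $t$ there is a $v$ with $z\subseteq t_v$, since $|z|\le k$. The teacher removes every occurrence of $X$ from $\gamma_t$ except those at the positions $z$ of $P(t_v)$. It can do so by $\mathsf{desat}$, or by $\mathsf{rcomp}$ with $X\sqsubseteq Y$. What remains is $P(z)$ and $k$ copies of $P(\emptyset)$.

With $\mathsf{branch}$, an occurrence at position $i$ is instead split off, in $i$ steps, as a separate conjunct $\exists q^i.X$. Each position lies in exactly $k$ of the sets $t_u$. So the result has $k-1$ copies of this conjunct if $i\in z$, and $k$ copies otherwise.

In all three cases the result is independent of $t$ and has size $O(k^5)$. Every right-hand side on the way implies $P(z)$, so Lemma 7 applies. □

**Classical terminologies.** The targets of Theorem 2 give $A$ several sufficient conditions. For classical terminologies we use a computational obstacle instead.

Håstad and Khot [10] prove that, for every integer $j>0$ and every $\varepsilon>0$, SAT has a PCP verifier that uses logarithmic randomness, reads $4j+j^2$ bits non-adaptively, and has perfect completeness and soundness $2^{-j^2}+\varepsilon$. We need the following consequence.

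**Lemma 8.** *For every $\kappa$ there is a constant $b\ge2$ for which the following problem is NP-hard. The input is a list $\Phi$ of Boolean constraints of bounded arity, each with at most $b$ satisfying assignments to its variables. The task is to distinguish satisfiable lists from those in which no assignment satisfies more than a fraction $b^{-\kappa}$ of the constraints.*

*Proof.* Take $\varepsilon=2^{-j^2}$ and one constraint per random string. If a random proof is accepted with probability above $2^{1-j^2}$, which can be checked in polynomial time, the formula is satisfiable. Otherwise, by Markov's inequality, at least half of the constraints have at most $b=2^{4j+2}$ satisfying assignments. Keeping only these gives soundness at most $2^{2-j^2}$, which is at most $b^{-\kappa}$ for large $j$. □

**Theorem 4.** *If acyclic classical terminologies are learnable in polynomial time against $\{\mathsf{sat}\}$ or against $\{\mathsf{merge}\}$, then* P = NP. *This holds even for targets with no inclusion between two names.*

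*Proof.* Suppose a learner runs in time $\ell^\delta$ whenever $\ell\ge2$ bounds the sizes of the target and of the counterexamples received. Take $b$ from Lemma 8 for $\kappa=4\delta+1$. Let $\Phi$ have $n$ variables, where $n$ may be assumed large. Let $\tau$ be least with $b^\tau\ge n$, and put $m=b^\tau-1<bn$ and $k=n$.

*The targets.* Use the $2n$ literals as concept names, and identify a set of literals with its conjunction. An assignment is the set of its true literals. A set is *full* if it contains an assignment. Take a hidden name $Q$, and a hidden name $Z_e$ for each set $e=\{L,\bar L,L'\}$, where $L,L'$ are any literals and $\bar L$ is the complement of $L$. For $L'\notin x$, the set $x$ meets all $e\ni L'$ iff it is full, and in that case it meets all $e$.

Let $V_i$ be the set of all literals except the two of the $i$-th variable. Put
$$E=\bigsqcap_i\exists q.V_i\sqcap\bigsqcap_{u=1}^m\exists q.W_u\qquad\text{or}\qquad E=\bigsqcap_i\exists q.V_i\sqcap\bigsqcap_{u=0}^m\bigsqcap_L\exists q.(L\sqcap W_u)$$
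for $\mathsf{sat}$ and $\mathsf{merge}$, respectively. For an assignment $a$, let $\mathcal K_a$ consist of
$$L\equiv\bigsqcap_{e\ni L}Z_e\ \ (L\in a),\qquad L\equiv Q\sqcap\bigsqcap_{e\ni L}Z_e\ \ (L\notin a),\qquad A\equiv\exists q.a\sqcap E.$$
Then $\mathcal K_a^\sigma$ is an acyclic classical terminology of size $O(n^3)$ with no inclusion between two names. Let $\mathcal B$, which does not depend on $a$, consist of
$$L\equiv Q\sqcap\bigsqcap_{e\ni L}Z_e\ \ (\text{all }L),\qquad A\equiv\exists q.\Big(\bigsqcap_eZ_e\Big)\sqcap E.$$

*Claim 1. If $C\sqsubseteq D$ is visible and none of its nodes has literal set exactly $a$, then $\mathcal K_a^*$ and $\mathcal B^*$ agree on it.*

The literal definitions of $\mathcal K_a$ entail $a\equiv\bigsqcap_eZ_e$, so we may give $A$ the same definition as in $\mathcal B$. Compare the two canonical models of $C$. Call the elements created for $\exists q.\bigsqcap_eZ_e$ *witnesses*.

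Any other element starts with a literal set $x\ne a$ and no hidden name. Under both ontologies it receives the $Z_e$ for which $e$ meets $x$. Under both it receives all literals if $x$ is full, because then $x\not\subseteq a$ supplies $Q$, and no new literal otherwise.

A witness receives no literal under $\mathcal B^*$ and exactly $a$ under $\mathcal K_a^*$. This triggers nothing, because each conjunct of $E$ requires some $W_u$ or two complementary literals. So the two models can be built as the same tree, differing only in $Q$ and in the literals of the witnesses. In particular, if $D$ maps into the model for $\mathcal B^*$, it maps into the model for $\mathcal K_a^*$.

Conversely, let $D$ map into the model for $\mathcal K_a^*$, with a node $d$ sent to a witness. The literals of $d$ form a proper subset of $a$, and hence a subset of some $V_i$. The rest of $D_d$ follows from $T_0$ under $\mathcal T$. So $D_d$ can be sent instead to a sibling of the witness that satisfies $V_i$. This proves the claim.

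*Claim 2. Let $\mathcal H$ be visible with $\mathcal B^*\models\mathcal H$. Let $G$ be a visible concept without $A$, none of whose nodes contains a full literal set of a node of $\mathcal H$. Then $\mathcal H\not\models G\sqsubseteq A$.*

Let $\mathcal B_0$ consist of $\mathcal T$ and all $L\sqsubseteq T_0$, and let $\mathcal J$ be the canonical model of $G$ and $\mathcal B_0$. Consider $C\sqsubseteq D\in\mathcal H$. If $C$ contains $A$ or has a full literal set, then $C^{\mathcal J}=\emptyset$. Otherwise, in the canonical model of $C$ and $\mathcal B_0$, interpret $Q$ as the union of all literals and $Z_e$ as the union of those in $e$. This gives a model of $\mathcal B^*$, so $\mathcal B_0\models C\sqsubseteq D$. Hence $\mathcal J\models\mathcal H$ while $A^{\mathcal J}=\emptyset$, which proves the claim.

*The simulation.* Run the learner for $n^{4\delta}$ steps on the common vocabulary of the targets. For each node of a query that has a full literal set, choose an assignment contained in that set. Accept $\Phi$ if a chosen assignment satisfies more than a fraction $b^{-\kappa}$ of the constraints. Otherwise answer membership queries, and point to unentailed inclusions of hypotheses, according to $\mathcal B^*$.

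It remains to answer a hypothesis $\mathcal H$ entailed by $\mathcal B^*$. Start with its at most $n^{4\delta}$ chosen assignments. By averaging, some constraint is satisfied by at most a fraction $b^{-\kappa}$ of them. Select it, keep only the assignments that satisfy it, and repeat. After $\tau$ selections no assignment is left, because $n^{4\delta}b^{-\kappa\tau}<1$.

The conjunction of the selected constraints has at most $b^\tau=m+1$ satisfying assignments to its variables. If it has none, reject. Otherwise list them with indices $0,\dots,m$, repeating some if necessary, and let $x_u$ be the set of literals that the $u$-th does not make false. An assignment is contained in some $x_u$ iff it satisfies all selected constraints. Hence no $x_u$ contains a full literal set of $\mathcal H$.

Return $\bigsqcap_i\exists q.V_i\sqcap G\sqsubseteq A$, where $G$ is
$$\bigsqcap_{u=0}^m\exists q.(x_u\sqcap W_1\sqcap\dots\sqcap W_m)\qquad\text{or}\qquad\bigsqcap_{u=0}^m\Big(\exists q.(x_u\sqcap W_u)\sqcap\bigsqcap_{L\notin x_u}\exists q.(L\sqcap W_u)\Big)$$
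for $\mathsf{sat}$ and $\mathsf{merge}$, respectively. Reject if the simulation ends without accepting.

*Correctness.* The simulation takes polynomial time and never accepts a negative instance. Suppose that $a$ satisfies $\Phi$ but the simulation does not accept. Then $a$ is never the literal set of a queried node. The queries have polynomial total size, so some $\sigma\in\{r,s\}^n$ occurs in none of them. By Lemma 6 and Claim 1, all answers based on $\mathcal B^*$ are correct for $\mathcal K_a^\sigma$.

In each round $a\subseteq x_v$ for some $v$. The returned inclusion therefore arises from $\exists q.a\sqcap E\sqsubseteq A$ by the steps used in Theorem 2, and by Claim 2 every inclusion on the way is a counterexample. The target and the counterexamples have size at most $n^4$. We have thus simulated a legitimate run that has not ended after $n^{4\delta}$ steps, a contradiction. □

## 5 Conclusion

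We classified all 64 sets of teacher operations for $\mathcal{EL}$ terminologies and for general $\mathcal{EL}$ ontologies. In a classical terminology with no inclusion between two names, $\mathsf{lcomp}$ coincides with $\mathsf{unfold}$, so Theorems 1 and 4 settle that class as well, assuming P ≠ NP. We leave open the effect of $\mathsf{lcomp}$ on classical terminologies that do have inclusions between names, and whether polynomial total query size suffices in the setting of Theorem 4. It would also be interesting to know how the complexity depends on the probability with which a random teacher applies each operation.
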